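# Modeling collective behaviors by moments: Convergence at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a large group of interacting agents in $\mathbb R^d$ by differential equations for $M$ moments of their distribution. Suppose that, during a fixed finite time interval, the agents remain in a compact set, scaled to lie in $(-1,1)^d$. Suppose also that the spatial field, the interaction and the influence of the leaders have bounded derivatives up to order $s\ge1$. We construct an explicit quadratic model for the monomial moments whose trajectories converge at the rate $M^{-s/d}$, uniformly in the number of agents, their initial positions and the paths of the leaders. A convex problem then recovers the distribution with Wasserstein-1 error $O(M^{-1/d})$. In the worst case over interaction laws, no choice of $M$ kernel functions and no continuous predictor improves on $M^{-s/d}$, even for the center of mass. We also sharpen the theorem of Zhang, Ringh, Hu and Karlsson on the instantaneous error for noninteracting agents on the closed interval $[-1,1]$. For convergence uniformly in the distribution, a $C^1$ field suffices in place of a $C^3$ field, while a Lipschitz field does not.

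## I. Introduction

Crowds, swarms and social networks consist of many similar individuals, and the questions asked about them usually concern the whole group: where it is heading, whether it splits into clusters, or how it responds to a few leaders. A standard model for $N$ agents $x_i\in\mathbb R^d$ guided by $N_L$ leaders $y_j$ is

$$\dot x_i=f(x_i)+\frac1N\sum_{j=1}^N g(x_i,x_j)+\sum_{j=1}^{N_L}\eta(x_i,y_j(t)).\tag{1}$$

The state of the group is its occupation measure $\mu_t=\frac1N\sum_i\delta_{x_i(t)}$.

Zhang, Ringh, Hu and Karlsson [1] proposed to retain only $M$ moments $m_k=\int\phi_k\,d\mu_t$ and to propagate an approximation $\overline m$ by a linear or quadratic ODE. They bound the trajectory error by residuals and logarithmic norms of the fitted model [1, Thms. 3 and 5], assuming in the interacting case that $\overline m$ stays in a given compact set. These bounds do not yield convergence, since the logarithmic norms are not controlled together with the residuals as $M$ grows.

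Their convergence theorem [1, Thm. 9 and Cor. 10] concerns the instantaneous error, for $d=1$, $g=\eta=0$ and monomials of degree at most $n$ on $[-1,1]$. It states that this error tends to zero if $f\in C^3$, and is $o(n^{3-s})$ if $f\in C^s$ with $s\ge3$. Convergence of the trajectories, convergence of the reconstructed distribution and the best choice of kernels are left open.

Convergent moment closures are known in other settings. These include a linear kinetic equation with Sobolev data [2], linear ensembles [3], and Carleman linearization of analytic systems near an equilibrium [4]. Recently, Bal, Ma, Zhang and Zhang [5] obtained the rate $n^{-q}$, $q\ge4$, together with positivity, for Fourier moment closures of uniformly elliptic diffusions. They require a drift of class $C^{q+d+1}$ and a smooth positive initial density. In (1) there is no diffusion, the distribution is atomic, and the velocity depends on the distribution.

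Nonsmooth data are treated by the classical $L_2$ theory of Fourier methods for linear hyperbolic equations with smooth coefficients [6], [7]. For interacting agents with measure data, upwind schemes have Wasserstein order $1/2$, that is, error $O(M^{-1/(2d)})$ with $M$ cells, even for certain discontinuous velocities [8]. Replacing the group by $M$ weighted particles gives the error $O(M^{-1/d})$ by Dobrushin's estimate [9], but the resulting system retains the nonlinearities of (1) and is not a moment model.

In this work we choose the coefficients of the quadratic model of [1] so that its trajectories converge at the rate $M^{-s/d}$ on any fixed time interval (Theorem 3). This holds in every dimension, with interactions and leaders, for agents confined to a compact subset of $(-1,1)^d$ and fields with $s\ge1$ bounded derivatives. We show that the rate is optimal in the worst case among all kernels and continuous predictors (Theorem 4), and that the reconstructed distribution converges (Corollary 8). In the original setting of [1, Thm. 9], we lower the smoothness from $C^3$ to $C^1$ and find the exact worst-case exponents (Theorem 7).

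The construction is a Chebyshev–Galerkin truncation with damping of the high modes. Such damping goes back to the smoothing of [6] and the spectral viscosity of [10], and our commutator estimate is a variant of that of DiPerna and Lions [11]. The additional ingredient is a damping profile that blows up at the truncation frequency. It gives stability in norms dual to $W^{s,\infty}$, so that point masses cause no loss of order.

The paper is organized as follows. Section II collects tools from approximation theory. Section III presents the model, its convergence and the lower bound. Section IV treats the closed interval, Section V the reconstruction, and Section VI concludes. The longer proofs are in the appendix.

## II. Background

We write $\|\cdot\|$ for the Euclidean norm. For an integer $s\ge0$,
$$\|\phi\|_s=\max_{|\alpha|\le s}\|\partial^\alpha\phi\|_{L_\infty}$$
is the norm of $W^{s,\infty}$, with a maximum over the components for vector fields. Thus $s=1$ corresponds to Lipschitz functions. For a multi-index $k$ we set $|k|=\sum_j|k_j|$ and $|k|_\infty=\max_j|k_j|$. The degree of a polynomial is its largest degree in a single variable. Positive constants $c$ and $C$ may change from line to line.

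### A. Polynomial approximation on an interval

Let $\mathbf E_n(f)$ be the error of best uniform approximation of $f$ on $[-1,1]$ by polynomials of degree at most $n$. Let $\omega(f,\cdot)$ be the modulus of continuity, and put $\Delta_q(x)=\sqrt{1-x^2}/q+1/q^2$.

**Lemma 1** (Timan [14]). *If $f\in C^j[-1,1]$ and $q>j\ge0$ are integers, there is a polynomial $p$ of degree at most $q$ such that*
$$|f(x)-p(x)|\le C_j\,\Delta_q(x)^j\,\omega(f^{(j)},\Delta_q(x)),\qquad x\in[-1,1].$$

**Lemma 2** ([15]; see [16, Thm. 3.3]). *For positive integers $k$ and $q$, $\mathbf E_q(x^k)\le2e^{-q^2/(2k)}$.*

### B. Trigonometric filters

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. For a function or measure $w$ on $\mathbb T^d$, let $\langle w,\phi\rangle$ be the integral of $\phi$ against $w$, and put
$$\|w\|_{-s}=\sup\{\langle w,\phi\rangle:\ \phi\in C^\infty(\mathbb T^d),\ \|\phi\|_s\le1\}.$$
Let $\mathcal T_q$ be the real trigonometric polynomials of degree at most $q$. Bernstein's inequality gives $\|\phi\|_{j+1}\le q\|\phi\|_j$ for $\phi\in\mathcal T_q$ and $q\ge1$.

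Fix a smooth even function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For real $q\ge1$, let $S_q$ multiply the $k$th Fourier coefficient by $\prod_j\chi(k_j/q)$. Then $S_q$ maps into $\mathcal T_q$ and is the identity on $\mathcal T_{q/2}$.

The operator $S_q$ is convolution over $\mathbb R^d$ with $q^d\Xi(qz)$, where $\Xi$ is an even Schwartz function with $\int\Xi\,p\,dz=p(0)$ for every polynomial $p$. Together with Taylor's formula, this gives

$$\|S_q\phi\|_j\le C\|\phi\|_j,\qquad \|\phi-S_q\phi\|_0\le Cq^{-j}\|\phi\|_j,\qquad \|S_q\nu\|_{L_1}\le C\tag{2}$$

for $\phi\in W^{j,\infty}$ and probability measures $\nu$.

## III. Representing multi-agent systems by damped moment models

We consider (1) under two assumptions.

**Assumption 1.** The paths $y_j$ are continuous, and for $t\in[0,T]$ all agents and leaders lie in a compact set $K\subset(-1,1)^d$.

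**Assumption 2.** For an integer $s\ge1$, we have $\|f\|_s\le L$ on $(-1,1)^d$ and $\|g\|_s,\|\eta\|_s\le L$ on $(-1,1)^{2d}$.

Any compact set can be scaled into the open cube, and this scaling fixes the normalization of the kernels. We use the monomials $x^k$ with $k\in\{0,\dots,n\}^d$, so that $M=(n+1)^d$ and $m_k(t)=\int x^k\,d\mu_t$. The model has the form introduced in [1, Sec. III]:

$$\dot{\overline m}_k=\sum_l a^k_l\,\overline m_l+\sum_{l,l'}b^k_{l,l'}\,\overline m_l\overline m_{l'}+\sum_{j=1}^{N_L}\sum_{l,l'}\gamma^k_{l,l'}\,y_j(t)^{l'}\,\overline m_l,\tag{3}$$

where $l$ and $l'$ also range over $\{0,\dots,n\}^d$.

### A. Modeling in angular coordinates

Fix $r<1$ with $K\subset(-r,r)^d$, and a function $\zeta\in C_c^\infty((-r,r)^d)$ equal to $1$ on $K$. For $\theta\in\mathbb T^d$ put
$$X(\theta)=(r\cos\theta_1,\dots,r\cos\theta_d),\qquad Z(\theta)=-\zeta(X(\theta))\operatorname{diag}\Big(\frac1{r\sin\theta_j}\Big)_{j=1}^d .$$
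The matrix $Z$ is smooth, since the cutoff vanishes near the zeros of the sines. Define
$$\tilde f(\theta)=Z(\theta)f(X(\theta)),\qquad \tilde g(\theta,\theta')=Z(\theta)g(X(\theta),X(\theta')),$$
and define $\tilde\eta$ in the same way as $\tilde g$. Let $\tilde x_i,\tilde y_j\in(0,\pi)^d$ be the preimages of $x_i,y_j$ under $X$. By the chain rule, they satisfy (1) with $\tilde f,\tilde g,\tilde\eta$ in place of $f,g,\eta$.

For a parameter $\kappa\in(0,1/16]$ with $\kappa n\ge1$, set
$$F=S_{\kappa n}\tilde f,\qquad G=S_{\kappa n}\tilde g,\qquad H=S_{\kappa n}\tilde\eta,$$
where the filter acts in all variables. The $j$th component of each of these fields is odd in $\theta_j$ and even in every other variable.

### B. The damped moment dynamics

Let $P$ be the $L_2$ projection onto $\mathcal T_n$. Let $\Lambda$ be the operator on $\mathcal T_n$ that multiplies the $k$th Fourier coefficient by

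$$\sum_{j=1}^d\lambda\Big(\frac{k_j}{n+1}\Big)^{4d},\qquad\text{where }\ \lambda(\xi)=\frac{\max(2|\xi|-1,\,0)}{1-|\xi|}.\tag{4}$$

It vanishes on $\mathcal T_{n/2}$, and its eigenvalues lie in $[0,d(n+1)^{4d}]$.

The functions $\varphi_k(\theta)=X(\theta)^k$ form a basis of the elements of $\mathcal T_n$ that are even in each variable. By the parities of $F$, $G$ and $H$, there are therefore unique coefficients such that

$$\begin{aligned}
P(F\cdot\nabla\varphi_k)-\Lambda\varphi_k&=\sum_l a^k_l\,\varphi_l,\\
P\big(G(\cdot,\theta')\cdot\nabla\varphi_k\big)&=\sum_{l,l'}b^k_{l,l'}\,\varphi_{l'}(\theta')\,\varphi_l,\\
P\big(H(\cdot,\theta')\cdot\nabla\varphi_k\big)&=\sum_{l,l'}\gamma^k_{l,l'}\,\varphi_{l'}(\theta')\,\varphi_l .
\end{aligned}\tag{5}$$

They do not depend on $N$, on the initial positions or on the paths of the leaders. Regarding $r$, $\zeta$ and $\chi$ as fixed along with $K$, we obtain our main result.

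**Theorem 3.** *Let Assumptions 1 and 2 hold. There are constants $\kappa\in(0,1/16]$, $n_0$ and $C$, depending only on $d,s,K,L,N_L$ and $T$, with the following property. For $n\ge n_0$, the solution of (3) with coefficients (5) and $\overline m(0)=m(0)$ exists on $[0,T]$, and*

$$\|m(t)-\overline m(t)\|+\|\dot m(t)-\dot{\overline m}(t)\|\le Cn^{-s},\qquad t\in[0,T].\tag{6}$$

*Moreover, every polynomial $p(x)=\sum_kp_kx^k$ of degree at most $n/8$ satisfies*

$$\Big|\int p\,d\mu_t-\sum_kp_k\overline m_k(t)\Big|\le Cn^{-s}\|p\circ X\|_s,\qquad t\in[0,T].\tag{7}$$

*If $s\ge2$ or $g=0$, one can take $\kappa=1/16$, so that the model depends on neither $T$ nor $s$.*

*Proof.* See Appendix A. ∎

**Remark 1.** In terms of the number of moments, the rate is $M^{-s/d}$. At $t=0$, the second term in (6) is the instantaneous error studied in [1, Thm. 9]. No bound on a logarithmic norm and no confinement of $\overline m$ is assumed. We do not claim that $\overline m(t)$ is the moment vector of a nonnegative measure.

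**Remark 2.** The projections $P$ are not uniformly bounded on measures. For $\tau>0$, however, $e^{-\tau\Lambda}P$ is a smooth filter whose relevant norms are $O(\tau^{-1/2})$, uniformly in $n$. The proof rests on the integrability of this singularity.

### C. A lower bound for arbitrary kernels

One might hope for a better rate from kernels adapted to the system, or from a closure more general than a quadratic one. In the worst case neither helps, even if only the center of mass is to be predicted.

**Theorem 4.** *Let $K=[-\frac12,\frac12]^d$, $f=\eta=0$, $s\ge1$ and $T>0$. There is $c=c(d,s,T)>0$ such that, for every $M\ge1$, some smooth $g$ with $\|g\|_s\le1$ has the following property. For any kernels $\phi_1,\dots,\phi_M:K\to\mathbb R$ and any continuous $\Psi:\mathbb R^M\to\mathbb R^d$, there is a finite group of agents that obeys (1), stays in $K$ on $[0,T]$, and satisfies*
$$\Big\|\Psi(m(0))-\frac1N\sum_{i=1}^Nx_i(T)\Big\|\ge cM^{-s/d},\qquad\text{where } m_k(0)=\int\phi_k\,d\mu_0 .$$

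*Proof.* See Appendix B. ∎

It suffices that $\Psi$ be continuous on the closure of the set of initial moments of such groups. This covers the solution map of the model in Theorem 3, whose trajectories are uniformly bounded. Hence polynomial kernels are optimal up to a constant factor for this class of systems.

## IV. Convergence for monomial kernels on the closed interval

We now turn to the exact setting of [1, Thm. 9], in which $d=1$, $g=\eta=0$ and the agents may occupy all of $[-1,1]$. The high moments are then no longer exponentially small, and the endpoints affect the rate.

For a matrix $A=[a^k_l]_{k,l=0}^n$, put $\varepsilon_k(x)=f(x)\,\partial_x x^k-\sum_la^k_lx^l$. Since $\dot m-Am=\int\varepsilon\,d\mu_t$, the largest instantaneous error over all distributions is
$$R_n(f,A)=\max_{x\in[-1,1]}\|\varepsilon(x)\|.$$
Let $A_n^*=A_n^*(f)$ be the matrix used in [1, Thm. 9], whose $k$th row minimizes $\|\varepsilon_k\|_0$. The proof given there shows that $R_n(f,A_n^*)\to0$ along multiples of $4$ when $f\in C^3$.

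The improvement comes from the fact that $x^{k-1}$ is concentrated near the endpoints, where polynomial approximation is most accurate.

**Lemma 5.** *Let $s\ge1$, $n\ge2s+2$ and $1\le k\le n$. With $C$ depending only on $s$,*

$$\mathbf E_n(kx^{k-1}f)\le C\big(k^{1-s/2}n^{-s}+ne^{-n/8}\big)\|f\|_s .\tag{8}$$

*If $f\in C^1[-1,1]$, then also*

$$\mathbf E_n(kx^{k-1}f)\le Ck^{1/2}n^{-1}\omega(f',8/n)+Cne^{-n/8}\|f\|_1 .\tag{9}$$

*Proof.* Let $q=\lfloor n/2\rfloor$. Lemma 1 with $j=s-1$ gives $p$ of degree at most $q$ with $|f-p|\le C\Delta_q^s\|f\|_s$. In particular $\|p\|_0\le C\|f\|_s$. Lemma 2 gives $p_k$ of degree at most $n-q$ with $\|x^{k-1}-p_k\|_0\le2e^{-n/8}$, where $p_1=1$. The polynomial $kp_kp$ has degree at most $n$, and
$$kx^{k-1}f-kp_kp=kx^{k-1}(f-p)+k(x^{k-1}-p_k)p .$$
Since $|x|^{k-1}(1-x^2)^{s/2}\le Ck^{-s/2}$ and $n^{-2}\le(n\sqrt k)^{-1}$, we have $|x|^{k-1}\Delta_q(x)^s\le C(n\sqrt k)^{-s}$. This proves (8). For (9), repeat the argument using Lemma 1 with $j=1$ and $\Delta_q\le8/n$. ∎

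**Theorem 7 (a)** below follows from this lemma. The limits of the approximation are given by the next one.

**Lemma 6.** *For each integer $s\ge1$ and all large $n$,*
$$\sup_{\|f\|_s\le1}\ \inf_AR_n(f,A)\ge c_s\max\big(n^{-s},\,n^{-3(s-1)/2}\big).$$
*Moreover, there is a Lipschitz function $f$ with $f(\pm1)=0$ and $\limsup_n\inf_AR_n(f,A)>0$.*

*Proof.* See Appendix C. ∎

**Theorem 7.** *On $[-1,1]$ with monomial kernels, the following hold.*

*(a) If $f\in C^1[-1,1]$, then $R_n(f,A_n^*)\to0$.*

*(b) There is a Lipschitz $f$ with $f(\pm1)=0$ for which no sequence of matrices $A_n$ gives $R_n(f,A_n)\to0$.*

*(c) Let $s\ge1$ be an integer and $\sigma_s=\min\big(s,\frac32(s-1)\big)$. If $s\ne3$, then for all large $n$*
$$c_sn^{-\sigma_s}\le\sup_{\|f\|_s\le1}\inf_AR_n(f,A)\le\sup_{\|f\|_s\le1}R_n(f,A_n^*)\le C_sn^{-\sigma_s}.$$
*For $s=3$ the same holds with an extra factor $\sqrt{\log n}$ in the last bound.*

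*Proof.* We have $R_n(f,A_n^*)^2\le\sum_{k=1}^n\mathbf E_n(kx^{k-1}f)^2$. Up to exponentially small terms, (9) bounds this sum by $C\omega(f',8/n)^2$, which proves (a).

Likewise, (8) bounds it by $Cn^{-2s}\sum_{k\le n}k^{2-s}$ when $\|f\|_s\le1$. The last sum is $O(n^{3-s})$ for $s<3$, $O(\log n)$ for $s=3$, and $O(1)$ for $s>3$. This gives the upper bound in (c). The remaining claims follow from Lemma 6. ∎

Thus for $f\in C^3$ the bound $o(1)$ stated in [1] becomes $O(n^{-3}\sqrt{\log n})$. For $f\in C^s$ with $s\ge4$, the bound $o(n^{3-s})$ becomes $O(n^{-s})$.

## V. Reconstruction of the distribution

We return to the setting of Theorem 3. After computing (5) and solving (3), we estimate $\mu_t$ by a probability measure $\widehat\mu_t$ on $K$ that minimizes
$$\mathcal J_t(\mu)=\sup\Big\{\Big|\int p\,d\mu-\sum_kp_k\overline m_k(t)\Big|:\ \deg p\le n/8,\ \|p\circ X\|_s\le1\Big\}.$$
This is a convex continuous function of finitely many moments of $\mu$, so a minimizer exists. The passage from moments to the Wasserstein-1 distance $W_1$ follows the usual polynomial approximation argument (cf. [12], [13]).

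**Corollary 8.** *Under the conditions of Theorem 3, for $t\in[0,T]$, $1\le j\le s$ and $\phi\in W^{j,\infty}((-1,1)^d)$,*
$$\Big|\int\phi\,d\widehat\mu_t-\int\phi\,d\mu_t\Big|\le Cn^{-j}\|\phi\|_j .$$
*In particular, $W_1(\widehat\mu_t,\mu_t)\le CM^{-1/d}$.*

*Proof.* By (7), $\mathcal J_t(\widehat\mu_t)\le\mathcal J_t(\mu_t)\le Cn^{-s}$. The function $S_{n/8}(\phi\circ X)$ is even in each variable, so it equals $p\circ X$ for a polynomial $p$ of degree at most $n/8$. By (2) and Bernstein's inequality,
$$\max_K|\phi-p|\le Cn^{-j}\|\phi\|_j,\qquad\|p\circ X\|_s\le Cn^{s-j}\|\phi\|_j .$$
Writing $\phi=p+(\phi-p)$ gives the first claim. The second is the case $j=1$, by Kantorovich–Rubinstein duality. ∎

## VI. Conclusions and future directions

With the coefficients (5), quadratic moment models of confined agents converge on finite time intervals, already for Lipschitz dynamics. Their rate is the best worst-case rate available to any continuous predictor based on $M$ moments, and the reconstructed distributions converge as well.

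Several questions remain. Theorem 3 does not decide whether the trajectories obtained from the uniform fit $A_n^*$ converge. Our constants depend on $T$, and it would be useful to have bounds uniform in time for contracting systems. Finally, since (6) is uniform over the paths of the leaders, (3) is a natural starting point for control design with error guarantees.

## Appendix

### A. Proof of Theorem 3

Constants may depend on $d,s,K,L,N_L$ and $T$. They do not depend on $\kappa$ until it has been chosen.

If $R$ is convolution with an even kernel $\Theta\in W^{1,1}(\mathbb R^d)$, acting on periodic functions, we write
$$[R]=\int_{\mathbb R^d}\big(|\Theta(z)|+\|z\|\,\|\nabla\Theta(z)\|\big)\,dz .$$
Such an operator is self-adjoint and satisfies $\|Rw\|_{-j}\le[R]\,\|w\|_{-j}$. The quantity $[R]$ is unchanged under $\Theta(z)\mapsto q^d\Theta(qz)$. In particular $[S_q]\le C$.

**Lemma 9.** *For $0<\tau\le T$, the operator $U_\tau=e^{-\tau\Lambda}P$ is such a convolution, with $[U_\tau]\le C\tau^{-1/2}$.*

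*Proof.* Put $a=\tau^{1/(4d)}$ and $\Phi(w)=\exp(-w^{4d})$. Let $b(\xi)=\Phi(a\lambda(\xi))$ for $|\xi|<1$, and $b(\xi)=0$ otherwise. On $(\frac12,1)$ we have $\lambda'=(\lambda+2)^2$, and hence
$$b'=a(\lambda+2)^2\Phi'(a\lambda),\qquad b''=a^2(\lambda+2)^4\Phi''(a\lambda)+2a(\lambda+2)^3\Phi'(a\lambda).$$
Both tend to zero at the ends of this interval, so $b\in C^2(\mathbb R)$. Since $a\le C$, we have $\lambda+2\le C(1+a\lambda)/a$. The rapid decay of $\Phi'$ and $\Phi''$ then gives $|b|+|b'|+|b''|\le Ca^{-2}$.

Let $\check b$ be the inverse Fourier transform of $b$. Since $b$ is supported in $[-1,1]$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\int(1+|z|)\big(|\check b|+|\check b'|\big)dz\le C\|(1+z^2)\check b\|_{L_2}+C\|(1+z^2)\check b'\|_{L_2}\le Ca^{-2}.$$
By (4), $U_\tau$ multiplies the $k$th Fourier coefficient by $\prod_jb(k_j/(n+1))$, for every $k\in\mathbb Z^d$. Its kernel is thus a dilation of $\prod_j\check b(z_j)$, and $[U_\tau]\le Ca^{-2d}=C\tau^{-1/2}$. ∎

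Next we estimate the commutator $\mathcal C(R,v)\phi=R(v\cdot\nabla\phi)-v\cdot\nabla R\phi$. By self-adjointness,

$$\big\langle R\,\nabla\!\cdot(vw)-\nabla\!\cdot(v\,Rw),\ \phi\big\rangle=\langle w,\mathcal C(R,v)\phi\rangle.\tag{10}$$

**Lemma 10.** *For smooth periodic $v$ and $\phi$, $1\le j\le s$ and $q\ge1$,*

$$\|\mathcal C(R,v)\phi\|_j\le C[R]\,\|v\|_j\|\phi\|_j,\tag{11}$$

$$\|\mathcal C(S_q,v)\phi\|_0\le Cq^{-j}\|v\|_j\|\phi\|_j .\tag{12}$$

*Proof.* We may assume $\|v\|_j=\|\phi\|_j=1$. We have

$$\mathcal C(R,v)\phi(\theta)=\int\Theta(z)\,\big(v(\theta-z)-v(\theta)\big)\cdot\nabla\phi(\theta-z)\,dz.\tag{13}$$

Apply $\partial_\theta^\alpha$ with $|\alpha|\le j$. If at least one derivative falls on the difference of $v$, then $v$ and $\phi$ each carry at most $j$ derivatives, and the term is at most $C\int|\Theta|$. After an integration by parts, the remaining term equals
$$\int\nabla_z\!\cdot\Big(\Theta(z)\big(v(\theta-z)-v(\theta)\big)\Big)\,\partial^\alpha\phi(\theta-z)\,dz .$$
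Since $\|v(\theta-z)-v(\theta)\|\le C\|z\|$, this is at most $C[R]$ in absolute value. This proves (11).

For (12), fix $\theta$ and put $h_1(z)=v(\theta-z)-v(\theta)$ and $h_2(z)=\nabla\phi(\theta-z)$. Let $p_1$ and $p_2$ be their Taylor polynomials at $0$, of orders $j-1$ and $j-2$ respectively, with $p_2=0$ if $j=1$. Then
$$|h_1\cdot h_2-p_1\cdot p_2|\le|h_1\cdot(h_2-p_2)|+|(h_1-p_1)\cdot p_2|\le C\|z\|^j(1+\|z\|)^j .$$
The polynomial $p_1\cdot p_2$ vanishes at $0$, so its integral against $q^d\Xi(qz)$ is zero. The remainder contributes at most $Cq^{-j}$ to (13). ∎

We also need the standard duality estimate for the continuity equation.

**Lemma 11.** *Let $1\le j\le s$ and $t\le T$. For $\sigma\in[0,t]$, let $v_\sigma$ be a continuous curve in $(\mathcal T_n)^d$ with $\|v_\sigma\|_j\le V$, and let $w_\sigma$ be a $C^1$ curve in $\mathcal T_n$. Then*
$$\|w_t\|_{-j}\le e^{CVT}\Big(\|w_0\|_{-j}+\int_0^t\|\partial_\sigma w_\sigma+\nabla\!\cdot(v_\sigma w_\sigma)\|_{-j}\,d\sigma\Big).$$

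*Proof.* Given a smooth $\phi$, let $\phi_\sigma$ solve $\partial_\sigma\phi_\sigma+v_\sigma\cdot\nabla\phi_\sigma=0$ with $\phi_t=\phi$. For $|\alpha|\le j$, Leibniz's rule gives
$$|(\partial_\sigma+v_\sigma\cdot\nabla)\partial^\alpha\phi_\sigma|\le CV\|\phi_\sigma\|_j .$$
Integration along characteristics and Grönwall's inequality give $\|\phi_\sigma\|_j\le e^{CVT}\|\phi\|_j$. The claim follows by integrating
$$\frac d{d\sigma}\langle w_\sigma,\phi_\sigma\rangle=\langle\partial_\sigma w_\sigma+\nabla\!\cdot(v_\sigma w_\sigma),\phi_\sigma\rangle .\qquad∎$$

We now introduce three evolutions on $\mathbb T^d$. The first is the occupation measure $\tilde\mu_t$ of the points $\tilde x_i(t)$. Its velocity field is
$$\tilde v_t(\theta)=\tilde f(\theta)+\langle\tilde\mu_t,\tilde g(\theta,\cdot)\rangle+\sum_j\tilde\eta(\theta,\tilde y_j(t)).$$

The second is the occupation measure $\nu_t$ of agents $\hat x_i$ that start at $\tilde x_i(0)$ and obey (1) with the fields $F,G,H$ and the leaders $\tilde y_j$. Thus $\partial_t\nu_t+\nabla\cdot(v_t\nu_t)=0$, where
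$$v_t=\mathcal V_t[\nu_t],\qquad \mathcal V_t[w](\theta)=F(\theta)+\langle w,G(\theta,\cdot)\rangle+\sum_jH(\theta,\tilde y_j(t)).$$
By (2), the fields $F,G,H$ are bounded by $C$ in $W^{s,\infty}$ and are uniformly within $C(\kappa n)^{-s}$ of $\tilde f,\tilde g,\tilde\eta$. Grönwall's inequality therefore gives $\max_i\|\tilde x_i(t)-\hat x_i(t)\|\le C(\kappa n)^{-s}$. Hence, on $[0,T]$,

$$\|v_t\|_s\le C_0,\qquad\|\tilde\mu_t-\nu_t\|_{-1}+\|\tilde v_t-v_t\|_0\le C(\kappa n)^{-s}.\tag{14}$$

The third is the maximal solution $\rho_t\in\mathcal T_n$ of the ODE

$$\partial_t\rho=-P\,\nabla\!\cdot(\bar v\rho)-\Lambda\rho,\qquad\bar v_t=\mathcal V_t[\rho_t],\qquad\rho_0=P\nu_0 .\tag{15}$$

Testing (15) against $\varphi_k$ gives
$$\frac d{dt}\langle\rho,\varphi_k\rangle=\langle\rho,P(\bar v\cdot\nabla\varphi_k)-\Lambda\varphi_k\rangle .$$
By (5) and $\varphi_{l'}(\tilde y_j)=y_j^{l'}$, the numbers $\langle\rho_t,\varphi_k\rangle$ solve (3) with initial values $m_k(0)$. By uniqueness, $\overline m_k(t)=\langle\rho_t,\varphi_k\rangle$ as long as $\rho$ exists.

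Put $S=S_{n/2}$ and $S'=S_{n/4}$, so that $S'S=S'$ and $\Lambda S=\Lambda S'=0$. Define
$$D_j(t)=\|S'(\rho_t-\nu_t)\|_{-j}.$$

**Proposition 12.** *Let $1\le j\le s$. Suppose that $\rho$ exists on $[0,t_1]\subset[0,T]$ and that $\|\bar v_t\|_j\le V$ there. Then, on $[0,t_1]$,*
$$D_j(t)\le C_Vn^{-j},\qquad\|\rho_t\|_{L_2}\le C_Vn^{d/2},$$
*where $C_V$ is independent of $n$, $\kappa$ and $t_1$.*

*Proof.* In this proof constants may also depend on $V$. The second bound follows from $\|\rho_0\|_{L_2}\le Cn^{d/2}$ and
$$\frac d{dt}\|\rho\|_{L_2}^2=-\int(\nabla\!\cdot\bar v)\rho^2\,d\theta-2\langle\Lambda\rho,\rho\rangle\le C\|\rho\|_{L_2}^2 .$$

For the first bound, put $u=\rho-S\nu$ and $E(t)=\|u_t\|_{-j}$. Then

$$\partial_tu=-P\,\nabla\!\cdot(\bar vu)-\Lambda u+Ph,\tag{16}$$

where
$$h=\big(S\,\nabla\!\cdot(v\nu)-\nabla\!\cdot(v\,S\nu)\big)+\nabla\!\cdot\big((v-\bar v)S\nu\big).$$
By (10), (12) and (14), the first part of $h$ has $\|\cdot\|_{-j}$ norm at most $Cn^{-j}$. By (2), the second part has norm at most $C\|v-\bar v\|_0$. Since $S$ fixes $G(\theta,\cdot)$, we have $(\bar v-v)(\theta)=\langle u,G(\theta,\cdot)\rangle$. Therefore

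$$\|h_t\|_{-j}\le C\big(n^{-j}+E(t)\big).\tag{17}$$

Fix $t\in(0,t_1]$ and let $w_\sigma=U_{t-\sigma}u_\sigma$ for $0\le\sigma\le t$. On differentiating, the damping term in (16) cancels, and $P$ is absorbed by $U_{t-\sigma}$. We obtain
$$\partial_\sigma w+\nabla\!\cdot(\bar vw)=\nabla\!\cdot(\bar v\,U_{t-\sigma}u)-U_{t-\sigma}\nabla\!\cdot(\bar vu)+U_{t-\sigma}h .$$
By (10), (11), (17) and Lemma 9, the right side has $\|\cdot\|_{-j}$ norm at most $C(t-\sigma)^{-1/2}(E(\sigma)+n^{-j})$.

At the endpoints we have $w_t=u_t$ and $w_0=U_t(\nu_0-S\nu_0)$. By (2) and Lemma 9, $\|w_0\|_{-j}\le Ct^{-1/2}n^{-j}$. Lemma 11 now yields
$$E(t)\le Ct^{-1/2}n^{-j}+C\int_0^t(t-\sigma)^{-1/2}\big(E(\sigma)+n^{-j}\big)\,d\sigma .$$

For $\gamma\ge1$ let $I=\int_0^{t_1}e^{-\gamma t}E(t)\,dt$, which is finite because $E$ is continuous. Multiplying the last inequality by $e^{-\gamma t}$ and integrating gives $I\le C\gamma^{-1/2}(I+n^{-j})$. Choosing $\gamma$ with $C\gamma^{-1/2}\le\frac12$, we get

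$$\int_0^{t_1}E(t)\,dt\le Cn^{-j}.\tag{18}$$

Finally, take $w=S'u=S'(\rho-\nu)$. Then $w_0=0$, and (16) gives
$$\partial_tw+\nabla\!\cdot(\bar vw)=\nabla\!\cdot(\bar v\,S'u)-S'\nabla\!\cdot(\bar vu)+S'h .$$
Since $[S']\le C$, the right side has norm at most $C(E+n^{-j})$. Lemma 11 and (18) give $D_j(t)\le Cn^{-j}$. ∎

*Proof of Theorem 3.* Since $G(\theta,\cdot)$ has degree at most $n/16$, it is fixed by $S'$. Hence $(\bar v-v)(\theta)=\langle S'(\rho-\nu),G(\theta,\cdot)\rangle$, and

$$\|\bar v_t-v_t\|_i\le\|G\|_{i+j}\,D_j(t),\qquad i\ge0,\quad 1\le j\le s .\tag{19}$$

*Step 1: existence on $[0,T]$.* We have $\bar v_0=v_0$. Consider any interval $[0,t_1]$ on which $\rho$ exists and $\|\bar v-v\|_1\le1$. Proposition 12 with $j=1$ and $V=C_0+1$ gives $D_1\le C_1/n$ there, with $C_1$ independent of $\kappa$. By (19),
$$\|\bar v_t-v_t\|_1\le C_1\|G\|_2/n,\qquad t\le t_1 .$$
We choose $\kappa$ and $n_0\ge1/\kappa$ so that the right side is at most $\frac12$ for $n\ge n_0$.

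- If $s\ge2$ or $g=0$, then $\|G\|_2\le C$. We take $\kappa=1/16$ and $n_0$ large.
- Otherwise, Bernstein's inequality gives $\|G\|_2\le C\kappa n$, and we take $\kappa$ small.

By continuity, $\|\bar v-v\|_1$ never reaches $1$ while $\rho$ exists. The $L_2$ bound of Proposition 12 then excludes blow-up. So $\rho$ exists on $[0,T]$, with $D_1\le C_1/n$ throughout. From now on $\kappa$ is fixed.

*Step 2: the order $s$.* By (19) and Bernstein's inequality,
$$\|\bar v_t-v_t\|_s\le\|G\|_{s+1}D_1(t)\le\kappa n\,\|G\|_s\,C_1/n\le C .$$
Thus $\|\bar v_t\|_s\le C$, and Proposition 12 with $j=s$ gives $D_s\le Cn^{-s}$. Since $S'$ is the identity on $\mathcal T_{n/8}$, it follows from (14) and (19) that

$$|\langle\rho_t-\tilde\mu_t,\phi\rangle|\le Cn^{-s}\|\phi\|_s\quad(\phi\in\mathcal T_{n/8}),\qquad\|\bar v_t-\tilde v_t\|_0\le Cn^{-s}.\tag{20}$$

Taking $\phi=p\circ X$ proves (7).

*Step 3: the Euclidean norm.* Bernstein's inequality gives $\|\varphi_k\|_j\le(1+|k|)^jr^{|k|}$. If $|k|_\infty\le n/16$, then $\Lambda\varphi_k=0$ and $\bar v\cdot\nabla\varphi_k\in\mathcal T_{n/8}$. Moreover,
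$$\dot{\overline m}_k-\dot m_k=\langle\rho-\tilde\mu,\bar v\cdot\nabla\varphi_k\rangle+\langle\tilde\mu,(\bar v-\tilde v)\cdot\nabla\varphi_k\rangle .$$
For these $k$, (20) therefore gives
$$|\overline m_k-m_k|+|\dot{\overline m}_k-\dot m_k|\le Cn^{-s}(1+|k|)^{s+1}r^{|k|}.$$
The factors $(1+|k|)^{s+1}r^{|k|}$ are square summable because $r<1$.

If $|k|_\infty>n/16$, we use $\|\rho\|_{L_2}\le Cn^{d/2}$ and the bound on the eigenvalues of $\Lambda$. Each of $|m_k|$, $|\dot m_k|$, $|\overline m_k|$ and $|\dot{\overline m}_k|$ is then at most $Cn^{5d}r^{n/16}$. There are at most $(n+1)^d$ such indices, so their total contribution is $O(n^{-s})$. This proves (6). ∎

### B. Proof of Theorem 4

We build the interaction from a Hadamard matrix and use the standard spectral argument that such a matrix is far from every matrix of low rank (cf. [17]).

Let $J$ be the smallest power of $2^d$ with $J\ge2(M+2)$. Divide $K$ into $J$ cubes of side $\delta=J^{-1/d}\ge cM^{-1/d}$, with centers $z_1,\dots,z_J$. Let $W$ be the Sylvester–Hadamard matrix of order $J$. It is symmetric, has entries $\pm1$, and has orthogonal rows.

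Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ equal to $1$ on $[-\frac14,\frac14]^d$. With $\mathbf e=(1,0,\dots,0)\in\mathbb R^d$, put
$$g(x,y)=\epsilon\,\mathbf e\sum_{a,b=1}^JW_{ab}\,\psi\Big(\frac{x-z_a}\delta\Big)\psi\Big(\frac{y-z_b}\delta\Big),\qquad\epsilon=c_0\delta^s .$$
The summands have disjoint supports, so we can choose $c_0=c_0(d,s,T)>0$ with $\|g\|_s\le1$ and $\epsilon T\le\delta/4$.

Let $p$ be a rational probability vector, and let a fraction $p_a$ of the agents start at $z_a$. These agents move with the constant velocity $\epsilon(Wp)_a\mathbf e$. Indeed, their displacement is at most $\delta/4$, so they remain where their bump equals $1$, and in particular in $K$. At time $T$, the first coordinate of the center of mass is
$$\Gamma(p)=\sum_ap_a\,(\mathbf e\cdot z_a)+\epsilon T\,p^{\mathsf T}Wp .$$

Let $\mathcal U\subset\mathbb R^J$ be spanned by the vectors of values at the centers of the functions $1$, $\mathbf e\cdot x$ and $\phi_1,\dots,\phi_M$. Then $\dim\mathcal U\le J/2$. The rows $W_a$, divided by $\sqrt J$, form an orthonormal basis, so
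$$\sum_a\operatorname{dist}(W_a,\mathcal U)^2=J(J-\dim\mathcal U)\ge J^2/2 .$$
Some row $W_a$ thus has Euclidean distance at least $\sqrt{J/2}$ from $\mathcal U$, and hence $\ell_\infty$ distance at least $1/\sqrt2$. By duality, there is $u\perp\mathcal U$ with $\sum_b|u_b|=2$ and $(Wu)_a\ge\sqrt2$. Since the entries of $u$ sum to zero, $u=p-q$ for two probability vectors $p$ and $q$.

Let $p'$ and $q'$ be the averages of $p$ and $q$, respectively, with the $a$th unit vector. Then
$$p'^{\mathsf T}Wp'-q'^{\mathsf T}Wq'=\tfrac14\big(p^{\mathsf T}Wp-q^{\mathsf T}Wq\big)+\tfrac12(Wu)_a .$$
Since $1/\sqrt2-1/8>1/2$, the values of the quadratic form differ by at least $\frac12$ on one of the pairs $(p,q)$ and $(p',q')$.

The difference of the two vectors in this pair is orthogonal to $\mathcal U$. They therefore have the same moments, while their values of $\Gamma$ differ by at least $\epsilon T/2$. At one of them, the first coordinate of $\Psi$ misses $\Gamma$ by at least $\epsilon T/4$. By continuity, the error at a nearby rational probability vector is at least $\epsilon T/5\ge cM^{-s/d}$. ∎

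### C. Proof of Lemma 6

Let $\xi_j=\cos(j\pi/(2n))$ for $0\le j\le2n$, and let $\sum''$ denote a sum whose first and last terms are halved. Checking on the Chebyshev polynomials shows that $\sum''(-1)^jp(\xi_j)=0$ whenever $\deg p\le2n-1$. Hence, if $w$ is a polynomial of degree at most $n-1$, the signed measure
$$\beta=\sum\nolimits''(-1)^jw(\xi_j)\,\delta_{\xi_j}$$
annihilates all polynomials of degree at most $n$. Let $|\beta|$ be its total variation. Integrating $\varepsilon$ against $\beta$ gives, for every $A$,

$$|\beta|\,R_n(f,A)\ge\Big(\sum_{k=1}^n\Big(\int kx^{k-1}f\,d\beta\Big)^2\Big)^{1/2}.\tag{21}$$

Fix $\psi\in C_c^\infty((-\frac12,\frac12))$ with $\psi(0)=1$, and let $n$ be large.

*The bound $n^{-s}$.* Take $w=1$, so that $|\beta|=2n$. The nodes with $n/2\le j\le3n/2$ are at distance at least $1/n$ from their neighbors. For a small $c=c(s)$, the function
$$f(x)=cn^{-s}\sum_{n/2\le j\le3n/2}(-1)^j\psi\big(n(x-\xi_j)\big)$$
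therefore has $\|f\|_s\le1$ and $\int f\,d\beta\ge cn^{1-s}$. The term $k=1$ in (21) gives $R_n(f,A)\ge cn^{-s}$.

*The bound $n^{-3(s-1)/2}$.* Take $w(x)=((1+x)/2)^{n-1}$, and call the resulting measure $\beta_n$. Since
$$w(\xi_j)=\cos^{2n-2}\big(j\pi/(4n)\big)\le e^{-j^2/(4n)},$$
we have $|\beta_n|\le C\sqrt n$. For $\sqrt n\le j\le2\sqrt n$, the node $\xi_j$ is at distance at least $n^{-3/2}$ from its neighbors, and $1.2/n\le1-\xi_j\le5/n$. In particular, $w(\xi_j)\xi_j^{k-1}\ge c$ for these $j$ and all $1\le k\le n$. Put
$$f_n(x)=cn^{-3s/2}\sum_{\sqrt n\le j\le2\sqrt n}(-1)^j\psi\big(n^{3/2}(x-\xi_j)\big).$$
For small $c$ we have $\|f_n\|_s\le1$. The function $f_n$ vanishes at all other nodes and is supported in $\{1/n\le1-x\le6/n\}$. Consequently,

$$\int kx^{k-1}f_n\,d\beta_n\ge ck\,n^{1/2-3s/2},\qquad1\le k\le n .\tag{22}$$

Now (21) gives $R_n(f_n,A)\ge cn^{3/2-3s/2}$.

*A single Lipschitz function.* Take $s=1$, let $n_1$ be large, and put $n_{i+1}=n_i^3$ and $f=\sum_if_{n_i}$. The supports are disjoint and the series converges uniformly, so $f$ is Lipschitz with $f(\pm1)=0$.

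Fix $n=n_i$. The later summands vanish at every node, because they are supported where $0<1-x\le6/n^3<1-\xi_1$. The earlier summands are supported where $1-x\ge n^{-1/3}$, and there $w\le\exp(-n^{2/3}/4)$. They change the integral in (22) by at most $Ckn\exp(-n^{2/3}/4)$, which is $o(k/n)$ uniformly in $k$.

Thus, for large $i$, (22) holds for $f$ with a smaller constant. By (21), $R_{n_i}(f,A)\ge c$ for every $A$. ∎
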